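# Amplification of System Induced Bias in Federated Learning: Tight Bounds on the Cost of Time Variation

Claude

*Autonomous unpublished manuscript*

***Abstract*—In federated learning, the available clients may not represent the population. If their composition is constant, the model converges to the optimum of a reweighted loss. We ask whether a time-varying composition can do more harm than the worst constant one. Let $B$ be the largest bias caused by holding availability fixed at any mixture of the compositions that occur, and let $\kappa$ be the condition number. For FedAvg with one exact gradient step per round, time variation amplifies $B$ by a worst-case factor $\Theta(\sqrt\kappa)$, whose leading constant we determine. We then show that, after a polynomial burn-in, the best worst-case amplification achievable in $T$ rounds by zero-respecting algorithms with simple random sampling is $\Theta(1+\sqrt{\kappa\ln\ln T/\ln T})$. The lower bound permits unlimited local training and holds when all clients are available equally often. A new algorithm, FedRS, attains it. Thus, without stratification, merely matching the worst constant availability takes $\kappa^{\Theta(\kappa)}$ rounds.**

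***Index Terms*—Federated learning, system induced bias, time-varying availability, lower bound**

## I. Introduction

In federated learning (FL) [1], a server trains a model by collecting updates from a sample of the available clients. Clients form groups with different data, and the share of each group among the available clients changes over time. Tang and Wong in [2] computed the resulting one-round bias of FedAvg, called *system induced bias*. They removed it by stratified sampling in their FedSS algorithm, and noted the difficulty of analyzing FedAvg under arbitrary availability.

Their bias formula weights the local models by the shares in the current round. It would be the same if those shares never changed. It therefore does not tell us whether the *variation* of the shares causes any harm of its own. One might expect that a varying schedule only moves the model among the optima of the reweighted losses. We show that the model can stay far from all of them.

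Several works are related. Rodio *et al.* in [3] studied the reweighted loss induced by heterogeneous availability. Eichner *et al.* in [4] showed that cyclic data can degrade stochastic gradient descent. Wang and Ji in [5] bounded the error under arbitrary participation using gradient divergence. Xiang *et al.* in [6] observed experimentally that FedAvg deteriorates as availability becomes less stationary.

The closest work is by Hendrickx and Rabbat [7]. They proved that if time-varying losses have minimizers in a ball of radius $b$ and $\kappa\ge3$, then gradient steps preserve the concentric ball of radius $(1+\sqrt{2\kappa})b$. Their example of a $\sqrt\kappa$ displacement is the minimizer of a fixed sum of two losses, so it is a static effect. To our knowledge, no earlier work determines how large the error can be when *every* fixed mixture is accurate.

We consider three questions:

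- By how much can time variation amplify the bias of FedAvg?
- How much of this amplification can be removed without stratification?
- How does the best such algorithm compare with FedSS?

The main difficulty is the lower bound for the second question. Constructions such as [13] hide a direction behind a chain of coordinates, which an algorithm crosses in about $\sqrt\kappa$ rounds. We must hide a direction for exponentially many rounds, although every mixture of rounds has its optimum far along that direction.

Our contributions are the following:

- For FedAvg with step size $h/\beta$, where $\beta$ is the smoothness constant, the worst-case amplification is $(1+o(1))\sqrt{\kappa/(4-2h)}$. Three model parameters and a fair periodic schedule suffice to attain it.
- We propose FedRS, which trains on a randomly chosen time scale and has amplification $O(1+\sqrt{\kappa\ln\ln T/\ln T})$.
- We prove a matching lower bound, including the factor $\ln\ln T$, for zero-respecting algorithms with simple random sampling.

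Section II gives the system model. Section III analyzes FedAvg and introduces FedRS. Section IV presents the matching bounds, and Section V concludes.

## II. System Model

### A. FL Process with Time-Varying Availability

There are $K$ groups. Group $k$ contains a fraction $p^k$ of the clients, who share a loss $F_k:\mathbb R^d\to\mathbb R$. Each $F_k$ is $\beta$-smooth and $\mu$-strongly convex, and $\kappa\triangleq\beta/\mu$. For a probability vector $a$, define

$$F_a\triangleq\sum_k a^kF_k,\qquad \omega(a)\triangleq\arg\min_\omega F_a(\omega).$$

The target model is $\omega^\star\triangleq\omega(p)$, and training starts at $\omega_0=0$.

In round $t$, group $k$ makes up a fraction $a_t^k$ of the available clients. We call $a_t$ a *profile* and $(a_1,\dots,a_T)$ a *schedule*. The schedule is arbitrary but is fixed before training. It is *fair* if $\frac1T\sum_ta_t=p$.

Under *simple random sampling*, the server draws $S$ available clients uniformly in each round. Under stratified sampling, it draws clients from each group separately.

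### B. Performance Metric

Let $\mathcal P$ be the convex hull of the profiles in the schedule. We define the *frozen bias* as

$$\sup_{a\in\mathcal P}\|\omega(a)-\omega^\star\|. \tag{1}$$

It covers each individual profile, each average over a time window, and every other reweighting of the rounds.

The *amplification* of an output $\hat\omega$ is $(\mathbb E\|\hat\omega-\omega^\star\|^2)^{1/2}/B$, where $B>0$ is the bound assumed on (1). Like the bias in [2, Lemma 1], it is measured in model space rather than in loss values. Below, $c$ and $C$ denote positive absolute constants.

## III. Bias Amplification and FedRS Algorithm

### A. Amplification under FedAvg

To separate bias from sampling noise, consider FedAvg with one local step and exact averaging over the available clients:

$$\omega_t=\omega_{t-1}-\eta\nabla F_{a_t}(\omega_{t-1}),\qquad \eta=h/\beta,\quad 0<h\le1. \tag{2}$$

For quadratic losses, the expected model under simple random sampling also obeys (2). In this subsection, schedules are infinite. Our first lemma sharpens the calculation in [7, Section V].

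**Lemma 1 (Upper Bound).** *Suppose $\kappa>1$ and the frozen bias is at most $B$. Then $\limsup_t\|\omega_t-\omega^\star\|\le B+\rho$, where*

$$\rho^2\triangleq\frac{(\kappa+1)^2B^2}{4\kappa-2h(\kappa+1)}.$$

*Proof.* Translate so that $\omega^\star=0$. Write $\omega=\omega_{t-1}$, $z=\omega(a_t)$, and $g=\nabla F_{a_t}(\omega)$. By [15, Theorem 2.1.12],

$$\langle g,\omega-z\rangle\ge\frac{\mu\beta\|\omega-z\|^2+\|g\|^2}{\mu+\beta}.$$

Let $\alpha=2h/(\kappa+1)\le1$. Since $\|z\|\le B$,

$$
\begin{aligned}
\|\omega_t\|^2&\le\|\omega\|^2-\alpha\|\omega-z\|^2+2\eta B\|g\|-\eta\Big(\frac2{\mu+\beta}-\eta\Big)\|g\|^2\\
&\le\|\omega\|^2-\alpha\big(\|\omega-z\|^2-\rho^2\big),
\end{aligned}
$$

where we maximized over $\|g\|$. Young's inequality gives $\|\omega\|^2\le\frac{B+\rho}{\rho}\|\omega-z\|^2+B(B+\rho)$. Hence

$$\|\omega_t\|^2-(B+\rho)^2\le\Big(1-\frac{\alpha\rho}{B+\rho}\Big)\big(\|\omega_{t-1}\|^2-(B+\rho)^2\big).$$

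Iterating proves the claim. □

For the converse, take $K\ge3$ equal groups which are over-represented in turn, as time zones are. Write $\omega=(x,y)\in\mathbb C\times\mathbb R$ and $\zeta=e^{-2\pi\mathrm i/K}$. For $\gamma,m>0$ and $\delta\in(0,1]$, let

$$F_k(x,y)=\tfrac12|x-\zeta^k(1+\mathrm i\gamma y)|^2+\tfrac12m\gamma^2y^2,\qquad a_t=(1-\delta)p+\delta\,\mathbf e_{t\bmod K}, \tag{3}$$

where $\mathbf e_k$ is the profile concentrated on group $k$.

The Hessian of $F_k$ has one eigenvalue equal to $1$. The other two have sum $1+(1+m)\gamma^2$ and product $m\gamma^2$. We may therefore take $\beta=1+(1+m)\gamma^2$ and $\kappa=\beta^2/(m\gamma^2)$.

**Lemma 2 (Persistent Offset).** *In (3), $\omega^\star=0$, the frozen bias is $\delta$, and every $\omega(a)$ has $y=0$. However, the iterates (2) satisfy*

$$\lim_{t\to\infty}y_t=\frac{\delta^2\operatorname{Im}q}{\gamma\,(1+m-\delta^2\operatorname{Re}q)},\qquad q\triangleq\frac{\eta}{\zeta-1+\eta}. \tag{4}$$

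*Proof.* With $\sigma=\sum_ka^k\zeta^k$,

$$F_a=\tfrac12|x-\sigma(1+\mathrm i\gamma y)|^2+\tfrac12(1-|\sigma|^2)(1+\gamma^2y^2)+\tfrac12m\gamma^2y^2.$$

Thus $\omega(a)=(\sigma,0)$. Profile $p$ has $\sigma=0$ and profile $a_t$ has $\sigma=\delta\zeta^t$, which proves the first statement.

The gradient of $F_a$ has components $x-\sigma(1+\mathrm i\gamma y)$ and $(1+m)\gamma^2y-\gamma\operatorname{Im}(x\bar\sigma)$. Hence $(x_t,y_t)=(\xi\zeta^{t+1},y)$ solves (2) if

$$\xi=\delta q(1+\mathrm i\gamma y),\qquad (1+m)\gamma y=\delta\operatorname{Im}\xi.$$

Since $|q|\le1$, these equations have a solution, with $y$ given by (4). Each step of (2) contracts distances by $1-\eta\mu$, so every trajectory approaches this one. □

**Theorem 1 (Amplification of FedAvg).** *Fix $h\in(0,1]$. The supremum of $\limsup_t\|\omega_t-\omega^\star\|/B$, over all losses and schedules with frozen bias at most $B$, is*

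$$(1+o(1))\sqrt{\frac{\kappa}{4-2h}}\qquad\text{as }\kappa\to\infty.$$

*The same holds for quadratic losses on $\mathbb R^3$ and periodic schedules that are fair over each period.*

*Proof.* Lemma 1 gives the upper bound. For the lower bound, let $\theta=2\pi/K$, $q_0=h/(\zeta-1+h)$, and $\Delta=h^2+2(1-h)(1-\cos\theta)$. Then

$$\operatorname{Im}q_0=\frac{h\sin\theta}{\Delta},\qquad 1-\operatorname{Re}q_0=\frac{(2-h)(1-\cos\theta)}{\Delta}.$$

Choose $\delta=1$ and $m=1-\operatorname{Re}q_0$. As $\gamma\to0$, $\kappa$ takes all large values and $q\to q_0$. By (4),

$$\frac{(\lim_ty_t)^2}{\kappa}\to\frac{(\operatorname{Im}q_0)^2}{4m}=\frac{h^2(1+\cos\theta)}{4\Delta(2-h)}.$$

This tends to $1/(4-2h)$ as $K\to\infty$. □

**Remark 1 (Small Fluctuations).** *With $K=4$ and $h=m=1$, (4) gives amplification at least $(\delta/2+o(1))\sqrt\kappa$ for each fixed $\delta$. Averaging the iterates does not remove the offset.*

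The offset arises because $x$ lags behind its rotating target, and this lag pushes $y$ in the same direction in every round. Changing the time scale of training can suppress this particular example, which motivates our algorithm.

### B. FedRS Algorithm

FedRS (random scale) uses one stochastic gradient from one uniformly sampled client per round. It needs $\beta$, $\mu$, $T\ge64$, and a bound $R\ge\|\omega^\star\|$. It does not need $B$ or the groups.

*1) Time scale:* Let $n=\lfloor T^{1/3}\rfloor$, and let $D$ be the largest integer with $D^D\le n$. Thus $D=\Theta(\ln T/\ln\ln T)$. Draw $j$ uniformly from $\{0,\dots,D-1\}$. Divide the first $n^2D^D\le T$ rounds into *blocks* of $nD^j$ rounds, and combine every $D$ consecutive blocks into a *stage*.

The server keeps an anchor $\bar\omega$, initially $0$. It also keeps a vector $H$, which is reset to $0$ at the start of each stage.

*2) Line search within a block:* Let $e=H/\|H\|$, with $e=0$ if $H=0$. Let $J=\lceil n^{1/4}\rceil$, and take a grid of $J+1$ equally spaced points spanning $[-3\kappa R,3\kappa R]$.

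In each round $t$ of block $I$, draw a uniform grid point $\theta_t$ and obtain a stochastic gradient $G_t$ at $\bar\omega+\theta_te$. At the end of the block, compute

$$\hat g(\theta)=\frac{J+1}{|I|}\sum_{t\in I:\ \theta_t=\theta}G_t.$$

Choose a grid point $\theta_I$ minimizing $|\langle\hat g(\theta),e\rangle|$. Set $\omega_I=\bar\omega+\theta_Ie$ and $g_I=\hat g(\theta_I)$, and add $g_I$ to $H$.

*3) Update and output:* At the end of a stage, replace $\bar\omega$ by the projection $\bar\omega^+$ of $\bar\omega-H/(4\beta)$ onto the ball $\{\|\omega\|\le R\}$. The output $\hat\omega$ is the average of all $\omega_I$.

Random time scales come from Drucker [8]. The use of two nested scales, together with the potential $\Psi_j$ below, follows Qiao and Valiant [9]. Similar telescoping arguments appear for swap regret [10], [11]. Making each gradient orthogonal to the sum of the earlier ones is an idea of Nemirovski (see [12]). Here it makes the required number of blocks per stage independent of $\kappa$.

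## IV. Convergence Analysis and Comparison

### A. Assumptions

**Assumption 1.** *We have $\|\omega^\star\|\le R$ and $\|\nabla F_k(\omega^\star)\|\le\beta R$ for all $k$. Given the past, a stochastic gradient from group $k$ is unbiased for $\nabla F_k$ and has variance at most $\beta^2R^2$.*

**Assumption 2.** *The frozen bias is at most $B$, where $0<B\le R$.*

### B. Performance Guarantee of FedRS

For a set $I$ of rounds, let $F_I$ be the average of $F_{a_t}$ over $t\in I$, and let $F_I^\star$ be its minimum. By Assumption 2, its minimizer is within $B$ of $\omega^\star$.

**Lemma 3 (Line Search).** *For each $j$ and each block $I$, there is a random $\epsilon_I\ge0$ such that*

$$\|g_I-\nabla F_I(\omega_I)\|\le\epsilon_I,\qquad|\langle g_I,e\rangle|\le\epsilon_I,\qquad\mathbb E\epsilon_I^2\le C\beta^2\kappa^2R^2n^{-1/2}.$$

*Proof.* Every query is within $5\kappa R$ of $\omega^\star$. Its stochastic gradient therefore has conditional second moment at most $37\beta^2\kappa^2R^2$. Given the history before the block, $\hat g(\theta)$ is unbiased for $\nabla F_I(\bar\omega+\theta e)$ and has variance at most $37(J+1)\beta^2\kappa^2R^2/n$. Define

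$$\epsilon_I=\max_\theta\|\hat g(\theta)-\nabla F_I(\bar\omega+\theta e)\|+3\beta\kappa R/J.$$

The first claim is immediate. The third follows by summing the $J+1$ variances.

For the second, assume $e\ne0$. Since $\|\nabla F_I(\bar\omega)\|\le3\beta R$, strong convexity places the minimizer of $\theta\mapsto F_I(\bar\omega+\theta e)$ in $[-3\kappa R,3\kappa R]$. At the nearest grid point, the derivative has magnitude at most $3\beta\kappa R/J$. The choice of $\theta_I$ gives the claim. □

**Theorem 2 (Guarantee of FedRS).** *Under Assumptions 1 and 2,*

$$\mathbb E\|\hat\omega-\omega^\star\|^2\le2B^2+\frac{10\kappa B^2}{D}+\frac{C\kappa^3R^2}{T^{1/13}}. \tag{5}$$

*Proof.* Fix $j$ and a stage, and let $z$ minimize the average loss of that stage. For each of its blocks, strong convexity and smoothness give

$$F_I(z)\ge F_I(\omega_I)+\langle\nabla F_I(\omega_I),z-\omega_I\rangle+\frac\mu2\|\omega_I-z\|^2,$$

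$$F_I(\omega_I)\ge F_I^\star+\frac{\|\nabla F_I(\omega_I)\|^2}{2\beta}.$$

We have $\|\omega_I-z\|\le6\kappa R$ and $|\theta_I|\le3\kappa R$. By Lemma 3,

$$\frac\mu2\|\omega_I-z\|^2+\frac{\|g_I\|^2}{4\beta}\le F_I(z)-F_I^\star+\langle g_I,\bar\omega-z\rangle+9\kappa R\epsilon_I+\frac{\epsilon_I^2}{2\beta}. \tag{6}$$

Let $H_I$ be the running sum before block $I$, and let $H$ be its value at the end of the stage. Lemma 3, the projection step, and $\|z-\omega^\star\|\le B$ give, respectively,

$$
\begin{aligned}
\|H\|^2&\le\textstyle\sum_I\|g_I\|^2+2\sum_I\|H_I\|\epsilon_I,\\
\langle H,\bar\omega-\omega^\star\rangle&\le2\beta\big(\|\bar\omega-\omega^\star\|^2-\|\bar\omega^+-\omega^\star\|^2\big)+\|H\|^2/(8\beta),\\
\langle H,\omega^\star-z\rangle&\le2\beta B^2+\|H\|^2/(8\beta).
\end{aligned}
$$

When (6) is summed over the stage, the terms $\|g_I\|^2$ cancel:

$$\frac\mu2\sum_I\|\omega_I-z\|^2\le\sum_I\big(F_I(z)-F_I^\star\big)+2\beta B^2+2\beta\big(\|\bar\omega-\omega^\star\|^2-\|\bar\omega^+-\omega^\star\|^2\big)+\mathcal E. \tag{7}$$

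Here $\mathcal E=\sum_I\big(9\kappa R\epsilon_I+(\epsilon_I^2+\|H_I\|\epsilon_I)/(2\beta)\big)$. Since $\mathbb E\|H_I\|^2\le CD^2\beta^2\kappa^2R^2$, the Cauchy–Schwarz inequality yields $\mathbb E\mathcal E\le CD^2\beta\kappa^2R^2n^{-1/4}$.

For $0\le j\le D$, let $\Psi_j$ be the average of $F_I^\star$ over the blocks of length $nD^j$. For $j<D$, let $V_j$ be the expected average of $\|\omega_I-z\|^2$ over those blocks, where $z$ depends on the stage. A stage at scale $j$ is a block at scale $j+1$. Sum (7) over the stages and divide by the number of blocks, which is at least $n$. This gives

$$\frac\mu2V_j\le\Psi_{j+1}-\Psi_j+\frac{2\beta B^2}{D}+CD\beta\kappa^2R^2n^{-1/4}.$$

Every block satisfies $F_I(\omega^\star)-\beta B^2/2\le F_I^\star\le F_I(\omega^\star)$. Hence $\Psi_D-\Psi_0\le\beta B^2/2$, and

$$\frac1D\sum_{j=0}^{D-1}V_j\le\frac{5\kappa B^2}{D}+C\kappa^3R^2Dn^{-1/4}.$$

Finally, $\|\omega_I-\omega^\star\|^2\le2B^2+2\|\omega_I-z\|^2$ and $Dn^{-1/4}\le CT^{-1/13}$. Jensen's inequality gives (5). □

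### C. Lower Bound without Stratification

We use the standard class of *distributed zero-respecting* algorithms [14]. A coordinate is *revealed* when an evaluated gradient is nonzero in it. A sampled client may evaluate any number of gradients. Each query must be supported on coordinates revealed in earlier rounds, or by that client in the current round. The output must also be supported on revealed coordinates.

This class allows randomization, momentum, control variates, arbitrary step sizes, and arbitrary aggregation weights. It contains FedAvg and FedRS.

**Theorem 3 (Lower Bound).** *Let $\kappa\ge10$, $T\ge64$, $S\ge1$, and $R\ge\sqrt\kappa B$. There is an instance satisfying Assumptions 1 and 2 on which every distributed zero-respecting algorithm with simple random sampling has*

$$\mathbb E\|\hat\omega-\omega^\star\|^2\ge cB^2\Big(1+\frac{\kappa\ln\ln T}{\ln T}\Big). \tag{8}$$

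*In this instance, gradients are exact and the schedule is fair. Each group has at least $S$ available clients in every round, and each client is available in exactly one round.*

The proof is in the Appendix.

**Remark 2 (Reweighting).** *The bound remains valid if the server knows the schedule and learns the group of each client after sampling it. Thus, group information has to be used when clients are selected.*

**Remark 3 (Scope).** *The hard instance has $2T$ groups, and its dimension grows with $T$. We do not claim (8) for a fixed number of groups or for algorithms that are not zero-respecting.*

### D. Comparison with FedSS

**Corollary 1 (Cost of Time Variation).** *Consider the algorithms and parameters of Theorem 3. If $T\ge(\kappa^{3/2}R/B)^{26}$, the minimax amplification under Assumptions 1 and 2 is*

$$\Theta\Big(1+\sqrt{\frac{\kappa\ln\ln T}{\ln T}}\Big).$$

*For $R=\sqrt\kappa B$ and $\kappa\to\infty$, the smallest horizon $T\ge64$ that guarantees amplification at most $4$ is $\kappa^{\Theta(\kappa)}$.*

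*Proof.* The condition on $T$ makes the last term of (5) at most $CB^2$, so (5) and (8) match. For the second statement, (8) requires $\ln T/\ln\ln T=\Omega(\kappa)$. Conversely, $T=\lceil\kappa\rceil^{3\lceil\kappa\rceil}$ gives $D\ge\kappa$, so (5) is at most $(12+o(1))B^2$. □

On the instance of Theorem 3 with $S\ge K$, FedSS can sample every group. With one local step of size $1/\beta$, it is exactly gradient descent on $F_p$, so its squared error is at most $(1-1/\kappa)^TR^2$.

For example, take $R=\sqrt\kappa B$ and $T=\lceil2\kappa\ln\kappa\rceil$. FedSS then has squared error at most $B^2/\kappa$. With the same $S$ and $T$, every algorithm covered by Theorem 3 has mean squared error $\Omega(B^2\kappa\ln\ln\kappa/\ln\kappa)$.

## V. Conclusion

We showed that time-varying availability causes a bias that no fixed reweighting of the rounds explains. We determined its worst-case size for FedAvg and, up to constants, for the best zero-respecting algorithm with simple random sampling. Such algorithms can reduce it only at a logarithmic rate, whereas stratified sampling removes it. It would be interesting to determine the minimax amplification for a fixed number of groups and for quadratic losses.

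## Appendix

We construct the hard losses, establish two lemmas about them, and then prove Theorem 3.

*1) Construction:* In this appendix, $D\ge2$ is the smallest integer with $D^D\ge T$. Assume for now that $\kappa\ge10D$. Let $\gamma=\sqrt{10/\kappa}$ and $Y=1/(3000\gamma)$.

Take the complete $D$-ary tree of depth $D$ with leaves $1,\dots,D^D$, and identify each node with its interval of leaves. Each internal node $\pi$ has a coordinate $s_\pi$. Each non-root node $\nu$, with parent $\pi(\nu)$, has coordinates $x_\nu$ and $v_\nu$. Collect these in a vector $u$. The model is $\omega=(u,y)$ with $y\in\mathbb R$.

Let $\mathcal J_t$ consist of the coordinates $x_\nu$ with $\min\nu\ge t$ and the coordinates $v_\nu$ with $\max\nu\ge t$. These sets decrease with $t$. Define

$$
\begin{aligned}
P_t&=\tfrac12\sum_\pi(s_\pi-\mathbf 1_{t\in\pi})^2+\tfrac12\sum_{\nu\ni t}(x_\nu-s_{\pi(\nu)})^2+\tfrac12\sum_{\nu:\,\max\nu\le t}(v_\nu-x_\nu)^2,\\
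Q_t&=\min_{m\in\mathbb R}\ \tfrac12\Big[(m-\gamma y)^2+\sum_{i\in\mathcal J_t}(u_i-m)_+^2\Big],\\
G&=\frac{\|u\|^2}{2D}+\frac{\gamma^2y^2}{2}+\frac{(y-Y)_+^2}{2}.
\end{aligned}
$$

Round $t$ has two associated groups, with losses $2P_t+G$ and $2Q_t+G$. Splitting a loss between two clients to limit local progress follows [13].

The Hessian of $P_t$ has absolute row sums at most $4$. The function $Q_t$ is half the squared distance from $(u,\gamma y)$ to the convex set $\{(u,m):u_i\le m\text{ for }i\in\mathcal J_t\}$, so it is convex and $1$-smooth. The function $G$ is $2$-smooth and $\gamma^2$-strongly convex, because $\gamma^2\le1/D$. All group losses are therefore $10$-smooth and $(10/\kappa)$-strongly convex.

*2) Lemmas:*

**Lemma 4 (Hidden Coordinate).** *If all clients sampled in each round belong to the two groups associated with that round, then $y$ is never revealed.*

*Proof.* We show by induction that no coordinate of $\mathcal J_t\cup\{y\}$ is revealed before round $t$. This holds for $t=1$.

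At a point vanishing on $\mathcal J_t\cup\{y\}$, we have $Q_t=0$ and hence $\nabla Q_t=0$. Moreover, $\nabla G$ vanishes in every coordinate in which its argument vanishes. A client with loss $2Q_t+G$ therefore reveals nothing new.

The function $P_t$ does not involve any coordinate of $\mathcal J_{t+1}\cup\{y\}$. A client with loss $2P_t+G$ therefore reveals none of these. □

**Lemma 5 (All Mixtures Agree).** *For every probability vector $\lambda$ on $\{1,\dots,T\}$, the minimizer of $\sum_t\lambda_t(P_t+Q_t)+G$ satisfies*

$$u\ge0,\qquad\|u\|^2\le5D,\qquad Y\le y\le Y+1.$$

*Proof.* All quantities are evaluated at the minimizer.

**Optimality conditions:** Let $m_t$ attain the minimum in $Q_t$, and set

$$\phi_t\triangleq m_t-\gamma y=\sum_{i\in\mathcal J_t}(u_i-m_t)_+\ge0,\qquad\Phi\triangleq\sum_t\lambda_t\phi_t.$$

Then $\partial_yQ_t=-\gamma\phi_t$. For $i\in\mathcal J_t$, we have $\partial_{u_i}Q_t=(u_i-m_t)_+$ and

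$$u_i\le m_t+\phi_t=\gamma y+2\phi_t. \tag{9}$$

Let $r_\nu$ and $r'_\nu$ be the derivatives of $\sum_t\lambda_tQ_t$ with respect to $x_\nu$ and $v_\nu$. They are nonnegative, and $\sum_\nu(r_\nu+r'_\nu)=\Phi$.

Write $\lambda_\nu=\sum_{t\in\nu}\lambda_t$ and $b_\nu=\sum_{t\ge\max\nu}\lambda_t$. Setting the derivatives to zero gives

$$\gamma^2y+(y-Y)_+=\gamma\Phi, \tag{10}$$

$$b_\nu(x_\nu-v_\nu)=v_\nu/D+r'_\nu, \tag{11}$$

$$\lambda_\nu(s_{\pi(\nu)}-x_\nu)=(x_\nu+v_\nu)/D+r_\nu+r'_\nu, \tag{12}$$

$$\lambda_\pi=(1+1/D)s_\pi+\sum_{\nu:\,\pi(\nu)=\pi}\lambda_\nu(s_\pi-x_\nu). \tag{13}$$

Here (12) is the sum of the conditions for $x_\nu$ and $v_\nu$.

By (10), $y\ge0$, so $m_t\ge0$. Replacing $u$ by its positive part then increases none of $P_t$, $Q_t$, and $G$. Uniqueness of the minimizer gives $u\ge0$. Equations (11)–(13) now imply

$$0\le v_\nu\le x_\nu\le s_{\pi(\nu)}\min\{1,D\lambda_\nu\},\qquad s_\pi\le\lambda_\pi. \tag{14}$$

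**Bound on $\|u\|$:** There are $D$ internal levels, so $\sum_\pi s_\pi^2\le\sum_\pi\lambda_\pi^2\le D$. Let $\lambda_\pi^{\max}$ be the largest weight of a child of $\pi$. In (14), bound the minimum by $1$ for that child and by $D\lambda_\nu$ for the others. Then

$$
\begin{aligned}
\sum_\nu x_\nu^2&\le\sum_\pi\lambda_\pi^2\big[1+D(\lambda_\pi-\lambda_\pi^{\max})\big]\\
&\le D+D\sum_\pi\Big(\lambda_\pi^2-\sum_{\nu:\,\pi(\nu)=\pi}\lambda_\nu^2\Big)\le2D.
\end{aligned}
$$

The second inequality uses $\lambda_\pi\le1$ and $\sum_{\nu:\pi(\nu)=\pi}\lambda_\nu^2\le\lambda_\pi\lambda_\pi^{\max}$. The last follows by telescoping. Since $v_\nu\le x_\nu$, we obtain $\|u\|^2\le5D$.

**Upper bound on $y$:** If $\phi_t>0$, some coordinate of $u$ exceeds $m_t$. By (14), $\phi_t\le m_t\le1$. Hence $\Phi\le1$, and (10) gives $y\le Y+1$.

**Lower bound on $y$:** Suppose $y<Y$. By (10), $\Phi=\gamma y<1/3000$.

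Let $t_1$ be the first round with $\sum_{t\le t_1}\lambda_t\ge1/3$, and let $t_2$ be the last round with $\sum_{t\ge t_2}\lambda_t\ge1/3$. Then $t_1\le t_2$, and $[t_1,t_2]$ has weight at least $1/3$. Some $t\le t_1$ has $\phi_t\le3\Phi$. Since $\mathcal J_{t_1}\subseteq\mathcal J_t$, inequality (9) gives

$$u_i\le7\Phi\qquad\text{for all }i\in\mathcal J_{t_1}. \tag{15}$$

Let $\pi$ be the smallest internal node containing $[t_1,t_2]$. Substituting (12) into (13) and using (14),

$$1/3\le\lambda_\pi\le4s_\pi+\Phi. \tag{16}$$

Among the children of $\pi$ that meet $[t_1,t_2]$, let $\nu$ maximize $x_\nu$. These children have total weight at least $1/3$. Summing (12) over them gives $(s_\pi-x_\nu)/3\le2x_\nu+\Phi$, that is,

$$s_\pi\le7x_\nu+3\Phi. \tag{17}$$

There are two cases.

- If $\min\nu\ge t_1$, then (15) gives $x_\nu\le7\Phi$.
- Otherwise, $\min\nu<t_1\le\max\nu$. Then $\nu$ is internal, and minimality of $\pi$ forces $\max\nu<t_2$. Hence $b_\nu\ge1/3$. Also, $v_\nu\le7\Phi$ by (15). Equation (11) gives $x_\nu\le4v_\nu+3\Phi\le31\Phi$.

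In both cases, (16) and (17) yield $1/3\le881\Phi$. This contradicts $\Phi<1/3000$. □

*3) Proof of Theorem 3:*

**Schedule:** Let $d_t$ assign weight $1/2$ to each of the two groups associated with round $t$. Set

$$p=\frac1T\sum_td_t,\qquad a_t=(1-\varepsilon)d_t+\varepsilon p,\qquad\varepsilon=\frac1{2ST}. \tag{18}$$

This schedule is fair, and its entries are positive rationals. Choose $A$ such that each $Aa_t^k$ is an integer of size at least $S$. Give group $k$ a total of $\sum_tAa_t^k$ clients, and assign them at random to rounds with these counts. Each client is then available exactly once.

By the union bound, with probability at least $1/2$, every client sampled in every round $t$ belongs to a group in the support of $d_t$.

**Case $\kappa\ge10D$:** Every profile in $\mathcal P$, including $p$, gives a loss of the form in Lemma 5. Two nonnegative vectors of squared norm at most $5D$ have squared distance at most $10D$. The squared frozen bias is therefore at most $10D+1\le11D$. By Lemmas 4 and 5,

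$$\mathbb E\|\hat\omega-\omega^\star\|^2\ge Y^2/2.$$

Moreover, $\|\omega^\star\|\le\sqrt{5D}+Y+1$ and $\|\nabla F_k(0)\|\le2\sqrt D$. Hence both $\|\omega^\star\|$ and $\|\nabla F_k(\omega^\star)\|/10$ are at most $\sqrt{11D\kappa}$.

Replace each loss by $(\beta\ell^2/10)F_k(\omega/\ell)$, where $\ell=B/\sqrt{11D}$. The new losses are $\beta$-smooth and $\mu$-strongly convex, and they satisfy Assumptions 1 and 2. The mean squared error is at least $\ell^2Y^2/2=c\kappa B^2/D$. Since $\kappa/D\ge10$ and $D=\Theta(\ln T/\ln\ln T)$, this proves (8).

**Case $\kappa<10D$:** It suffices to prove a lower bound of $cB^2$. On $\mathbb R^2$, take

$$F_1=\tfrac12(x^2+y^2)+\tfrac12(x-y)^2,\qquad F_2=\tfrac12(x^2+y^2)+\tfrac12(x-1)^2.$$

Both are $3$-smooth and $1$-strongly convex. Use (18), with $d_t$ concentrated on group 1 for $t\le\lfloor T/2\rfloor$ and on group 2 afterwards.

The mixture with weight $\lambda$ on group 1 has minimizer

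$$\frac{(1-\lambda^2,\ \lambda(1-\lambda))}{2+2\lambda-\lambda^2}\in[0,\tfrac12]^2.$$

Thus the frozen bias is at most $1$. Since $p^1\in[1/3,1/2]$, the target has $y\ge2/27$.

With probability at least $1/2$, nothing is revealed in the first phase and only $x$ can be revealed in the second. The output then has $y=0$. Rescaling to $(\beta B^2/3)F_k(\omega/B)$ satisfies Assumptions 1 and 2 and gives mean squared error at least $cB^2$. □

## References

[1] H. B. McMahan, E. Moore, D. Ramage, S. Hampson, and B. Agüera y Arcas, "Communication-efficient learning of deep networks from decentralized data," in *Proc. AISTATS*, 2017.

[2] M. Tang and V. W. S. Wong, "Tackling system induced bias in federated learning: Stratification and convergence analysis," in *Proc. IEEE INFOCOM*, 2023.

[3] A. Rodio, F. Faticanti, O. Marfoq, G. Neglia, and E. Leonardi, "Federated learning under heterogeneous and correlated client availability," in *Proc. IEEE INFOCOM*, 2023.

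[4] H. Eichner, T. Koren, H. B. McMahan, N. Srebro, and K. Talwar, "Semi-cyclic stochastic gradient descent," in *Proc. ICML*, 2019.

[5] S. Wang and M. Ji, "A unified analysis of federated learning with arbitrary client participation," in *Proc. NeurIPS*, 2022.

[6] M. Xiang, S. Ioannidis, E. Yeh, C. Joe-Wong, and L. Su, "Resilience beyond stationary client unavailability: Unlocking efficient and unbiased federated learning," *J. Mach. Learn. Res.*, vol. 27, 2026, arXiv:2609.04763.

[7] J. M. Hendrickx and M. G. Rabbat, "Stability of decentralized gradient descent in open multi-agent systems," in *Proc. IEEE CDC*, 2020, arXiv:2009.05445.

[8] A. Drucker, "High-confidence predictions under adversarial uncertainty," *ACM Trans. Comput. Theory*, vol. 5, no. 3, 2013.

[9] M. Qiao and G. Valiant, "Exponential weights algorithms for selective learning," in *Proc. COLT*, 2021, arXiv:2106.15662.

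[10] Y. Dagan, C. Daskalakis, M. Fishelson, and N. Golowich, "From external to swap regret 2.0: An efficient reduction for large action spaces," in *Proc. ACM STOC*, 2024.

[11] B. Peng and A. Rubinstein, "Fast swap regret minimization and applications to approximate correlated equilibria," in *Proc. ACM STOC*, 2024.

[12] G. Narkiss and M. Zibulevsky, "Sequential subspace optimization method for large-scale unconstrained problems," Technion, Tech. Rep. CCIT 559, 2005.

[13] Y. Arjevani and O. Shamir, "Communication complexity of distributed convex learning and optimization," in *Proc. NeurIPS*, 2015.

[14] B. Woodworth, K. K. Patel, and N. Srebro, "Minibatch vs local SGD for heterogeneous distributed learning," in *Proc. NeurIPS*, 2020.

[15] Y. Nesterov, *Introductory Lectures on Convex Optimization: A Basic Course*. Kluwer, 2004.
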